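# The network nearest to initialization learns modular addition at $p^{5/3}$ samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a two-layer quadratic network must move from its random initialization to memorize addition modulo $p$, and how far it must move to learn it. With width $h$ and $m$ samples, the two $\ell_\infty$ distances are $\sqrt{m/(hp)}$ and $h^{-1/6}$, up to logarithms. We prove that the interpolating network nearest to initialization has an all-or-nothing transition where they cross: its test accuracy goes from $o(1)$ to $1-o(1)$ at $m=\tilde\Theta(ph^{2/3})$. At width $\Theta(p)$ this is $\tilde\Theta(p^{5/3})$, so the exponent in the upper bound of Mohamadi et al. (2023) is an exact threshold for this learning rule. Below the threshold, maximizing the margin over a growing ball around initialization groks. Generalization arrives while the relative changes in the weights and in the empirical neural tangent kernel still tend to zero. Our lower bounds hold for the zero-one loss of the nonlinear, finite-width network. They use the quasipolynomial corners theorem.

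## 1 Introduction

A network trained on part of the addition table modulo $p$ can fit its data long before it predicts the rest of the table. Power et al. (2022) named this "grokking."

Gromov (2023) reproduced it in two-layer quadratic networks and gave a Fourier solution. Mohamadi et al. (2023; 2024) proved that permutation-invariant kernels need $\Omega(p^2)$ samples under square loss, while networks of width $O(p)$ with large $\ell_\infty$-normalized margin need $\tilde O(p^{5/3})$. Kumar et al. (2024) and Lyu et al. (2024) also trace grokking to a departure from the kernel regime. Morwani et al. (2024) characterized the maximizers of the $L_{2,3}$ margin on the full table. Huang & Li (2025) obtained $\tilde O(p)$ samples for sine networks of constant width. Kumar & Sankaranarayanan (2026) proved delayed generalization from constructed initializations. On other tasks, Nagarajan & Kolter (2019) studied distance from initialization as a complexity measure, and Bai & Lee (2020) showed that higher-order Taylor terms around initialization can be used to learn.

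These works leave open what happens between the linearization at a random initialization and the large-margin solutions that have forgotten it. *How far from initialization does generalization begin, and does a network that moves no more than necessary get there?*

We answer both questions. The answer also gives a meaning to the exponent $5/3$, which could be taken for an artifact of a PAC-Bayesian proof. Indeed, the classical argument of Schapire et al. (1998) already gives $\tilde O(p)$ for interpolators with the margin that Mohamadi et al. consider (see Lemma 7). Their proof, however, shows that a Fourier solution survives weight noise about $h^{1/6}$ times larger than itself. We read that noise as the initialization and prove that the ratio $h^{1/6}$ is optimal. At width $\Theta(p)$, the sample size $\tilde\Theta(p^{5/3})$ is then the point at which memorizing the data takes a longer move than learning the rule.

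## 2 Setup

Write the $j$th row of $W\in\mathbb R^{h\times 2p}$ as $(u_j,v_j)$, the $j$th column of $V\in\mathbb R^{p\times h}$ as $w_j$, and $\theta=(W,V)$. Put $L=\log p$ and $n=h/L$. On the one-hot encoding of $(a,b)\in\mathbb Z_p^2$, the network gives class $y$ the logit

$$f_\theta(a,b,y)=\frac1{\sqrt{hL}}\sum_{j=1}^h w_j(y)\,\big(u_j(a)+v_j(b)\big)^2 .\tag{1}$$

The initialization $\theta^0$ has independent entries uniform on $[-1,1]$, and $f_0=f_{\theta^0}$. This is the usual uniform initialization, with each layer measured in units of its initial range. The prefactor in (1) changes no prediction and keeps all initial logits $O(1)$.

The training set $S$ consists of $m$ independent uniform pairs, labeled by their sums. Define

$$q(\theta;a,b)=f_\theta(a,b,a+b)-\max_{y\ne a+b}f_\theta(a,b,y),\qquad q_{\min}(\theta)=\min_{(a,b)\in S}q(\theta;a,b).$$

Let $\operatorname{err}(\theta)$ be the fraction of all $p^2$ pairs with $q\le0$, and let $\operatorname{acc}=1-\operatorname{err}$. Let $B(r)=\{\theta:\|\theta-\theta^0\|_\infty\le r\}$.

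Throughout, $\xi\in(0,3/4]$ is fixed and

$$p^{\xi}\le h\le p^{3/2-\xi},\qquad p\log p\le m\le p^2 .$$

The modulus need not be prime. The letters $c$ and $C$ denote small and large positive constants that depend only on $\xi$ and may change between occurrences. "With high probability" (w.h.p.) means with probability $1-o(1)$ over $\theta^0$ and $S$ as $p\to\infty$. Radii and target margins are deterministic and may depend on $p$.

## 3 Generalization Threshold

We move the center of the minimum-norm problem from the origin to the initialization:

$$\min\ \|\theta-\theta^0\|_\infty\quad\text{s.t.}\quad q_{\min}(\theta)\ge\gamma .\tag{2}$$

For $\gamma=0$, this asks for the nearest network that fits the data, with ties allowed. The critical sample size is

$$m_*=p\,n^{2/3}=p\,(h/\log p)^{2/3}.$$

**Theorem 1.** *Let $\gamma\in[0,1]$. W.h.p., problem (2) is feasible and every solution $\hat\theta$ satisfies the following.*

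*(a) If $m\le c\,m_*$, then $\operatorname{acc}(\hat\theta)\le C\exp(-cL^{1/600})$.*

*(b) $\operatorname{err}(\hat\theta)\le CL^5m_*/m+CL^{-1/2}$.*

*(c) If $\gamma=1$, then $\operatorname{err}(\hat\theta)\le CL\,m_*/m$ and $\|\hat\theta-\theta^0\|_\infty=\Theta\big(\min\{\sqrt{m/(np)},\,n^{-1/6}\}\big)$.*

The proofs of the results in the main text are completed in Appendix D.

For $h=\Theta(p)$ and $\gamma=1$, accuracy tends to zero when $m\le c\,p^{5/3}(\log p)^{-2/3}$ and to one when $m\gg p^{5/3}(\log p)^{1/3}$. As the width varies, the threshold takes every exponent between 1 and 2. It approaches the kernel exponent 2 as $h$ approaches $p^{3/2}$, which explains our upper limit on the width.

Part (a) does not follow from a square-loss lower bound, because a poor regressor can be a good classifier. For example, take representatives in $(-p/2,p/2]$. The score $2y(a+b)-y^2$ has no interaction between $a$ and $b$, yet it classifies about three quarters of the table correctly. Networks near initialization have considerable freedom in such additive terms, and the proof must rule out this way of succeeding.

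## 4 *Where* does grokking happen?

To see what lies beyond the first interpolator, let the ball grow and define

$$\Gamma(r)=\max_{\theta\in B(r)}q_{\min}(\theta).$$

Three radii matter:

$$r_{\rm fit}=\sqrt{\frac m{np}},\qquad r_{\rm rule}=n^{-1/6},\qquad r_{\rm force}=\Big(\frac pm\Big)^{1/4}.$$

They satisfy $r_{\rm fit}=r_{\rm rule}(m/m_*)^{1/2}$ and $r_{\rm force}=r_{\rm rule}(m_*/m)^{1/4}$, so all three coincide at $m=m_*$.

**Theorem 2.** *Let $0<r\le1$. W.h.p.,*

$$c\Big[\frac r{r_{\rm fit}}+\Big(\frac r{r_{\rm rule}}\Big)^3\Big]-C\ \le\ \Gamma(r)\ \le\ C\Big[\frac r{r_{\rm fit}}+\Big(\frac r{r_{\rm rule}}\Big)^3\Big]+o(1).$$

The linear term is the margin available from memorization, and the cubic term is the margin available from the rule. They are equal at $r_{\rm force}$.

**Theorem 3.** *Let $0<r\le1$. The following hold w.h.p.*

*(a) (Generalization is impossible.) If $r\le c\,r_{\rm rule}$, every $\theta\in B(r)$ has $\operatorname{err}(\theta)>1/40000$. If also $q_{\min}(\theta)\ge0$, then*
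$$\operatorname{acc}(\theta)\le C(1+r/r_{\rm fit})^{2/3}\exp(-cL^{1/600}).$$

*(b) (Generalization is optional.) If $Cr_{\rm rule}\le r\le r_{\rm force}$, then $B(r)$ contains two networks with $q_{\min}\ge c\,\Gamma(r)>0$. One has accuracy $1$ and the other has accuracy $o(1)$.*

*(c) (Generalization is forced.) If $r\ge Cr_{\rm rule}$ and $\lambda\in(0,1]$ is fixed, every $\theta\in B(r)$ with $q_{\min}(\theta)\ge\lambda\Gamma(r)$ has*
$$\operatorname{err}(\theta)\le C\lambda^{-2}L\,(r_{\rm force}/r)^4 .$$

Suppose $p\log p\ll m\ll m_*$, and follow any margin maximizer as $r$ grows. At $r=Cr_{\rm fit}$ it has perfect training accuracy and vanishing test accuracy. Its error stays bounded away from zero up to $c\,r_{\rm rule}$, which is larger by a factor of order $\sqrt{m_*/m}$. It generalizes once $r\gg L^{1/4}r_{\rm force}$. For $h=p$ and $m=p^{4/3}$, these three radii are $p^{-1/3}$, $p^{-1/6}$ and $p^{-1/12}$, up to logarithms. For $m\gg L^5m_*$, the first interpolator already generalizes. Along this path, $m_*$ is therefore the sample size at which the *delay* disappears.

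Since $L^{1/4}r_{\rm force}=o(1)$ whenever $m\gg p\log p$, the entire transition takes place in a ball of vanishing radius. A standard diagnostic for feature learning does not detect it.

**Proposition 4.** *Let $\mathsf K(\theta)$ be the $mp\times mp$ empirical neural tangent kernel (NTK) on the training set. W.h.p., for all $r\le1$ and $\theta\in B(r)$,*
$$\|\mathsf K(\theta)-\mathsf K(\theta^0)\|_F\le Cr\,\|\mathsf K(\theta^0)\|_F .$$

## 5 Discussion

Near a random initialization, learning the rule is a third-order effect that competes with first-order memorization. It can win without a large relative change in the weights or, in Frobenius norm, in the NTK.

Our results describe the geometry of parameter space. Theorem 3(a) applies to every optimizer: if each step moves each weight by at most $\eta$, then $\Omega(n^{-1/6}/\eta)$ steps are needed to reach small error. We do not prove that any optimizer follows the path of Section 4, so we do not claim to explain the $p^{5/3}$ scaling that Mohamadi et al. report in experiments. The statements are asymptotic, and their constants are poor. We also leave open where, between $r_{\rm rule}$ and $L^{1/4}r_{\rm force}$, the exact maximizer begins to generalize.

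## A Construction

We use two elementary facts throughout.

**(F1)** Suppose the $h$ neurons are independent, with weights in $[-2,2]$. By Hoeffding's inequality, each logit in (1) deviates from its mean by more than $t$ with probability at most $2p^{-ct^2}$. Hence w.h.p. all $p^3$ logits are within $C$ of their means. In particular, $|f_0|\le C$.

**(F2)** By Chernoff's bound and $m\ge pL$, w.h.p. each value of $a$, of $b$ and of $a+b$ occurs at most $Cm/p$ times in $S$.

**Lemma 5.** *Let $0<r\le1$. W.h.p. there are $\theta^{\rm mem},\theta^{\rm mix}\in B(r)$ with the following properties.*

*(a) $q_{\min}(\theta^{\rm mem})\ge cr/r_{\rm fit}-C$. If $r=o(1)$ and $m=o(p^2)$, then $\operatorname{acc}(\theta^{\rm mem})=o(1)$.*

*(b) $q(\theta^{\rm mix};a,b)\ge c(r/r_{\rm rule})^3+c(r/r_{\rm fit})\mathbf 1[(a,b)\in S]-C$ for every pair $(a,b)$.*

*Proof.* Condition on a training set satisfying (F2). We describe two ways to modify an initial neuron $(u^0,v^0,w^0)$. For each we compute the mean of its output $w(y)(u(a)+v(b))^2$.

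*Memorizing neuron.* Let $S_y$ be the set of distinct training pairs with sum $y$. No two of them share a first or a second coordinate. Keep $u^0,v^0$ and set

$$w(y)=w^0(y)+r\operatorname{sign}(X_y),\qquad X_y=\sum_{(a',b')\in S_y}u^0(a')v^0(b').$$

The term $w^0$ contributes mean zero. Negating all of $u^0$ shows that $\operatorname{sign}(X_y)\,(u^0(a)^2+v^0(b)^2)$ has mean zero. Only the cross term remains.

If $(a,b)\notin S_y$, negate $u^0(a)$, and also negate $v^0(y-a)$ when $(a,y-a)\in S_y$. This preserves $X_y$ and negates $u^0(a)v^0(b)$, so the mean output is zero.

If $(a,b)\in S_y$, the mean output is $2r\,\mathbb E|X_y|/|S_y|$, because the summands of $X_y$ are i.i.d. Comparing second and fourth moments gives $\mathbb E|X_y|\ge c\sqrt{|S_y|}$. The mean is thus at least $cr\sqrt{p/m}$.

*Fourier neuron* (after Gromov, 2023). Draw $\omega\in\frac{2\pi}p\mathbb Z_p$ and phases $\phi,\psi$ uniformly and independently. Add $r\cos(\omega a+\phi)$, $r\cos(\omega b+\psi)$ and $r\cos(\omega y+\phi+\psi)$ to $u^0(a)$, $v^0(b)$ and $w^0(y)$ respectively. Averaging over $w^0$ and $\psi$ kills $wu^2$, and averaging over $w^0$ and $\phi$ kills $wv^2$. The mean output is

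$$\tfrac12r^3\,\mathbb E\cos\big(\omega(a+b-y)\big)=\tfrac12r^3\,\mathbf 1[y=a+b].$$

For $\theta^{\rm mem}$, use only memorizing neurons. For $\theta^{\rm mix}$, use $\lfloor h/2\rfloor$ Fourier neurons and let the rest memorize. Since $h/\sqrt{hL}=\sqrt n$, (F1) gives both margin bounds.

For the accuracy claim, fix $(a,b)\notin S$ and an integer $J$. Each $\sqrt L(f_{\theta^{\rm mem}}-f_0)(a,b,y)$ has mean zero and variance $O(r^2)=o(1)$. By the central limit theorem, the $J$ values $\sqrt Lf_0(a,b,a+b+t)$, $0\le t<J$, converge to i.i.d. nondegenerate Gaussians. The pair is therefore classified correctly with probability at most $1/J+o(1)$, uniformly in the pair. As $J$ is arbitrary and $m=o(p^2)$, the expected accuracy is $o(1)$. Markov's inequality finishes the proof. □

## B Margin-Based Generalization Bounds

### B.1 Background

Let $\nu=\min(h,p)$. We have

$$\frac{h+p}{hp}\le\frac2\nu,\qquad n^{2/3}\le p^{-\xi/3}\nu,\tag{3}$$

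where the second inequality uses the assumed range of $h$.

**(F3)** A $k\times l$ matrix with independent, centered, $O(1)$-bounded entries has operator norm at most $C(\sqrt k+\sqrt l+t)$, except with probability $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). We use $t=\sqrt{h+p}$, which permits union bounds over polynomially many matrices.

Let $\mathcal K_d$ be the convex hull of the tensors $s_1\otimes\dots\otimes s_d$ with $s_i\in\{\pm1\}^p$. It contains every product of vectors in $[-1,1]^p$. Expand a neuron as $wu^2+wv^2+2wuv$ and change one factor at a time. This shows that for $r\le1$ and $\theta\in B(r)$,

$$f_\theta-f_0\in Cr\sqrt n\,\mathcal K_3.\tag{4}$$

Write $\mathbb E_S$ and $\mathbb E_{\mathcal D}$ for averages over the training set and over all pairs.

**Lemma 6.** *W.h.p., for all $T\in\mathcal K_3$ and $M\in\mathcal K_2$,*
$$\big|(\mathbb E_S-\mathbb E_{\mathcal D})\,T(a,b,a+b)\big|\le C\sqrt{p/m},\qquad\big|(\mathbb E_S-\mathbb E_{\mathcal D})\,|M(a,b)|\big|\le C\sqrt{p/m}.$$

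*Proof.* The first bound is Hoeffding's inequality with a union bound over at most $2^{3p}$ extreme points. For the second, symmetrization and contraction bound the expected supremum by a constant times the Rademacher complexity of $\mathcal K_2$. This set has at most $2^{2p}$ extreme points, so its complexity is $O(\sqrt{p/m})$. McDiarmid's inequality gives the bound w.h.p. □

### B.2 Generalization bounds

The next lemma is the sampling argument of Schapire et al. (1998).

**Lemma 7.** *Let $0<r\le1$ and $\gamma>0$. W.h.p., every $\theta\in B(r)$ with $q_{\min}(\theta)\ge\gamma$ has $\operatorname{err}(\theta)\le Cp(1+Lnr^2/\gamma^2)/m$.*

*Proof.* Let $\tau>0$. Sample $k=\lceil CLnr^2/\tau^2\rceil$ extreme points from the convex combination in (4) and average them. By Hoeffding's inequality, some outcome is within $\tau$ of $f_\theta-f_0$ at all $p^3$ entries. The possible averages form a deterministic set $\mathcal N$ with $\log|\mathcal N|\le D:=3pk$.

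Fix a real number $s$ and condition on $\theta^0$. By a union bound, the following fails with probability at most $e^De^{-2D}$:

$(\star)$ If $T\in\mathcal N$ and $f_0+T$ has margin at least $s$ on $S$, then it has margin at least $s$ on all but a fraction $2D/m$ of all pairs.

Changing logits by at most $\tau$ changes margins by at most $2\tau$. Take $\tau=\gamma/5$ and $s=3\gamma/5$. □

The proof works for any fixed center with bounded weights. Centered at the origin, with $r=O(1)$ and $\gamma\ge c\sqrt n$, it gives the $\tilde O(p)$ bound mentioned in the introduction.

At margin zero, we also need to know that the random initialization makes near-ties rare.

**Lemma 8.** *Let $r=Cr_{\rm rule}$. W.h.p., every $\theta\in B(r)$ with $q_{\min}(\theta)\ge0$ has $\operatorname{err}(\theta)\le CL^5m_*/m+CL^{-1/2}$.*

*Proof.* Use $\mathcal N$ with $\tau=L^{-2}$, so that $D\le CL^5m_*$, and apply $(\star)$ with $s=-2\tau$. It remains to show that every $f_0+T$ has margin in $[-2\tau,2\tau]$ on at most a fraction $CL^{-1/2}$ of the pairs.

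Let $\varphi_j(a,b)=(u^0_j(a)+v^0_j(b))^2-2/3$, which is centered, and put

$$F^\circ(a,b,y)=(hL)^{-1/2}\sum_jw^0_j(y)\varphi_j(a,b).$$

The difference $f_0-F^\circ$ depends only on $y$ and is bounded by $C$ w.h.p. Round it to multiples of $\tau$ and absorb it into $T$. It now suffices to bound the fraction of pairs where $F=F^\circ+T'$ has margin in $[-4\tau,4\tau]$. Here $T'$ ranges over a deterministic set of size at most $|\mathcal N|(C/\tau)^p\le\exp(CL^5m_*)$.

W.h.p., $\sum_j\varphi_j(a,b)^2\ge ch$ for all pairs. By (F3), w.h.p. each matrix $(\varphi_j(a,y-a))_{a,j}$ has norm at most $C\sqrt{h+p}$. Condition on a first layer with these properties, and fix $T'$.

Consider the $O(L)$ sets $P$ of classes obtained by prescribing one binary digit. At a near-tie, some $P$ contains $a+b$ but not its best rival. For this $P$, the quantity

$$d_P(a,b)=F(a,b,a+b)-\max_{y\notin P}F(a,b,y)$$

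lies in $[-4\tau,4\tau]$. Fix $P$ and condition on the weights $w^0_j(y)$ with $y\notin P$. Let $\chi:\mathbb R\to[0,1]$ be $1/\tau$-Lipschitz, equal to $1$ on $[-4\tau,4\tau]$ and $0$ outside $[-5\tau,5\tau]$. Put

$$Y=p^{-2}\sum_{a+b\in P}\chi(d_P(a,b)).$$

Each $F^\circ(a,b,a+b)$ in this sum has standard deviation at least $cL^{-1/2}$. The Berry–Esseen theorem gives $\mathbb EY\le C(\tau\sqrt L+h^{-1/2})\le CL^{-3/2}$.

By Cauchy–Schwarz, the matrix norm bound and (3), the squared Lipschitz constant of $Y$ in the remaining weights is at most

$$\frac{C(h+p)}{p^2\tau^2hL}\le\frac{CL^3}{p\nu}.$$

A uniform variable on $[-1,1]$ is a 1-Lipschitz function of a standard Gaussian. Gaussian concentration therefore gives $\Pr[Y>CL^{-3/2}]\le\exp(-cp\nu L^{-6})$. Since $p\nu\ge p^{\xi/3}m_*$ by (3), we may take a union bound over $T'$ and $P$. Summing over $P$ gives the fraction $CL^{-1/2}$. □

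## C Lower Bounds Near Initialization

Expanding the square in (1) gives

$$f_\theta(a,b,y)=\alpha(a,y)+\beta(b,y)+G_\theta(a,b,y),\qquad G_\theta=\frac2{\sqrt{hL}}\sum_ju_j(a)v_j(b)w_j(y).$$

Write $G_0=G_{\theta^0}$. Let $\langle\cdot\rangle_t$ denote the average over triples $(a,b,a+b+t)$, and $\langle\cdot\rangle$ the average over all triples. We first show that $G_\theta$ stays close to the noise $G_0$. We then show that $\alpha$ and $\beta$ cannot overcome this noise.

### C.1 The interaction term barely moves

**Lemma 9.** *W.h.p., for all $r\le1$ and $\theta\in B(r)$ we can write $G_\theta=G_0+Q+K$, where*
$$\max_t\langle|Q|\rangle_t\le C\sqrt n\,\big(r\nu^{-1/2}+r^2\nu^{-1/4}\big),\qquad\max|K|\le2\sqrt n\,r^3 .$$

*Proof.* Expand $G_\theta$ in $\Delta=\theta-\theta^0$. Let $K$ be the cubic term, whose bound is immediate. Let $Q$ be the sum of the three linear and three quadratic terms. The equation $y=a+b+t$ is symmetric in $a$, $b$ and $-y$, so it suffices to treat one term of each degree. We omit the prefactor $2/\sqrt{hL}$.

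*Linear term.* For fixed $y$ and $t$, the matrix $M=(u_j^0(a)v_j^0(y-t-a))_{a,j}$ has independent centered entries. By (F3), $\|M\,\Delta w(y)\|_2\le Cr\sqrt{h(h+p)}$. By (3), the $p$ entries of this vector have mean absolute value at most $Crh\nu^{-1/2}$.

*Quadratic term.* For $d\ne0$, let $M_d=(w_j^0(y)w_j^0(y+d))_{j,y}$. Each column shares variables with at most two others. The columns therefore split into three submatrices with independent centered entries, and (F3) gives $\|M_d\|\le C\sqrt{h+p}$ for all $d\neq0$.

For arbitrary signs $\epsilon_{ab}$, put $\Sigma=\sum_{a,b,j}\epsilon_{ab}\,\Delta u_j(a)\,\Delta v_j(b)\,w^0_j(a+b+t)$. Cauchy–Schwarz over $(j,b)$ gives

$$\Sigma^2\le r^2hp\sum_{a,a'}\ \sum_{j,b}\big[\Delta u_j(a)\Delta u_j(a')\big]\,w_j^0(a+b+t)\,w_j^0(a'+b+t)\,\big[\epsilon_{ab}\epsilon_{a'b}\big].$$

If $a=a'$, the inner sum is at most $r^2hp$. Otherwise it is a bilinear form in $M_{a'-a}$, so it is at most $Cr^2\sqrt{hp(h+p)}\le Cr^2hp\,\nu^{-1/2}$. Hence $|\Sigma|/p^2\le Cr^2h\nu^{-1/4}$. Maximizing over the signs and restoring the prefactor proves the lemma. □

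Let a bar denote the average over $y$, and define $\mu_S(\theta)=\mathbb E_S\big[f_\theta(a,b,a+b)-\bar f_\theta(a,b)\big]$.

**Corollary 10.** *W.h.p., for all $r\le1$ and $\theta\in B(r)$, we have $\mu_S(\theta)\le C\big[r/r_{\rm fit}+(r/r_{\rm rule})^3\big]+o(1)$.*

*Proof.* The variable $\mu_S(\theta^0)$ has mean zero and variance $O(1/L)$, so it is $o(1)$ w.h.p. Define $\mu_{\mathcal D}$ in the same way using all pairs. By (4) and Lemma 6,

$$\mu_S(\theta)-\mu_S(\theta^0)\le\mu_{\mathcal D}(\theta)-\mu_{\mathcal D}(\theta^0)+Cr/r_{\rm fit}.$$

Both $(a,a+b)$ and $(b,a+b)$ are uniform under $\mathcal D$. Thus $\alpha$ and $\beta$ cancel, and $\mu_{\mathcal D}(\theta)=\langle G_\theta\rangle_0-\langle G_\theta\rangle$. Apply Lemma 9, using $2r^2\nu^{-1/4}\le r\nu^{-1/2}+r^3$. Finally, $\sqrt n\,r\nu^{-1/2}\le r/r_{\rm fit}+L^{-1/2}$ because $m\le p^2$. □

A *cylinder intersection* is a set of the form $\{(a,b,y):(a,b)\in A_1,\ (a,y)\in A_2,\ (b,y)\in A_3\}$. Fix $\kappa=\xi/300$. For the rest of this appendix, assume $r\le c\,r_{\rm rule}$ with $c$ small enough that $2\sqrt n\,r^3\le\kappa/100$.

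**Lemma 11.** *W.h.p., every $\theta\in B(r)$ has the following properties.*

*(a) Both $\langle|G_\theta|\rangle_0$ and $\langle|G_\theta|\rangle$ are at most $\kappa/50$. Also, $|G_\theta(a,b,a+b)|\le3\kappa$ outside a fraction $p^{-c}$ of the pairs.*

*(b) Every cylinder intersection of density at least $p^{-\kappa}$ contains a triple with $G_\theta>6\kappa$.*

*Proof.* Lemma 9 and (3) give $|K|\le\kappa/100$ and $\langle|Q|\rangle_t\le Cp^{-\xi/12}$ for all $t$. At each triple, $\mathbb E|G_0|\le L^{-1/2}$ and $\Pr[|G_0|>\kappa]\le2p^{-c}$. Markov's inequality now gives (a).

For (b), let $\chi:\mathbb R\to[0,1]$ be a translate of a fixed smooth step function, equal to $0$ below $8\kappa\sqrt L$ and to $1$ above $8\kappa\sqrt L+1$. The variance of $\sqrt LG_0$ is $4/27$. Let $\chi_0$ be the mean of $\chi$ under $N(0,4/27)$. For large $p$, the Gaussian tail gives

$$\chi_0\ge p^{-216\kappa^2-o(1)}\ge p^{-\kappa}.$$

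Put $F=\chi(\sqrt LG_0)-\chi_0$. Three applications of Cauchy–Schwarz, as in Babai et al. (1992), show that every cylinder intersection $\mathcal C$ satisfies

$$\langle F\,\mathbf 1_{\mathcal C}\rangle^8\le\Lambda:=p^{-6}\sum_{a_0,a_1,b_0,b_1,y_0,y_1}\ \prod_{i,k,l\in\{0,1\}}F(a_i,b_k,y_l).$$

Suppose $a_0\ne a_1$, $b_0\ne b_1$ and $y_0\ne y_1$. Then the eight variables $2u^0_j(a_i)v^0_j(b_k)w^0_j(y_l)$ are centered, bounded and uncorrelated. The product above is a function of their normalized sums over $j$, with uniformly bounded third derivatives. Lindeberg replacement by independent Gaussians changes its expectation by $O(h^{-1/2})$ and makes it zero.

Thus $\mathbb E\Lambda\le3/p+Ch^{-1/2}\le Cp^{-\xi/2}$. Since $\Lambda\ge0$, w.h.p. $\Lambda\le p^{-\xi/4}$. If $\mathcal C$ has density at least $p^{-\kappa}$, it follows that

$$\big\langle\mathbf 1_{\mathcal C}\,\mathbf 1[G_0>8\kappa]\big\rangle\ge p^{-2\kappa}-p^{-\xi/32}\ge\tfrac12p^{-2\kappa}.$$

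The triples with $|Q|>\kappa$ have the smaller density $O(p^{-\xi/12})$. So some triple of $\mathcal C$ has $G_\theta>8\kappa-\kappa-\kappa/100>6\kappa$. □

### C.2 No nearby network has small error

The next proof is inspired by Hatami & Qian (2016), who used triangle decompositions of dense tripartite graphs to bound critical sets in Latin squares. We need a version that tolerates noise, and we prove it directly.

**Proposition 12.** *W.h.p., every $\theta\in B(r)$ has $\operatorname{err}(\theta)>\delta^2$, where $\delta=1/200$.*

*Proof.* Work on the event of Lemma 11, and suppose $\operatorname{err}(\theta)\le\delta^2$.

*Step 1: a dense graph.* View the values of $a$, $b$ and $y$ as three vertex classes, and each cell $(a,b,a+b)$ as a triangle. These triangles are edge-disjoint. Call a vertex bad if more than $\delta p$ of its $p$ cells are misclassified. Each class has at most $\delta p$ bad vertices.

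Let $\mathcal P$ be the set of correctly classified cells with no bad vertex. Let $\mathcal G$ be the graph formed by their edges, and let $\mathcal T$ be the set of *all* triangles of $\mathcal G$. Each vertex that is not bad has at least $(1-3\delta)p$ neighbors in each other class. So every edge lies in at least $(1-6\delta)p$ triangles, and $|\mathcal T|\ge(1-10\delta)p^3$.

On $\mathcal T$, define

$$H(a,b,y)=f_\theta(a,b,a+b)-\alpha(a,y)-\beta(b,y).$$

Correct classification gives $H\ge G_\theta$ on $\mathcal T$, with equality on $\mathcal P$. By its form, $H$ is the sum of three edge weights around each triangle. Among the edge weightings $g$ of $\mathcal G$ that represent $H$ in this way, choose one that minimizes $\|g\|=p^{-2}\sum_e|g(e)|$. Put $A=p^{-3}\sum_{\mathcal T}|H|$.

*Step 2: $A$ controls $\|g\|$.* Extend $g$ by zero to non-edges, and let $\tilde H$ be its sum around an arbitrary triple. Each edge lies in at most $6\delta p$ triples outside $\mathcal T$, so $\langle|\tilde H|\rangle\le A+6\delta\|g\|$.

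Let $E_a,E_b,E_y$ be the operators that average over one coordinate. Then $(I-E_a)(I-E_b)(I-E_y)\tilde H=0$. This expresses $\tilde H$ as a signed sum of seven of its averages, each depending on at most two coordinates. Restricted to $\mathcal G$, they give an edge weighting that represents $H$ and has norm at most $7\langle|\tilde H|\rangle$. By minimality,

$$\|g\|\le7A+42\delta\|g\|.\tag{5}$$

*Step 3: both are small.* Let $\eta=\kappa/50$. Each edge lies in between $(1-6\delta)p$ and $p$ triangles, and $\mathcal P$ partitions the edges. Therefore

$$p^{-3}\sum_{\mathcal T}H\le p^{-2}\sum_eg(e)+6\delta\|g\|=p^{-2}\sum_{\mathcal P}G_\theta+6\delta\|g\|\le\eta+6\delta\|g\|.$$

Since $H\ge G_\theta$, we have $|H|\le H+2|G_\theta|$, and so $A\le3\eta+6\delta\|g\|$. Together with (5), this gives $\|g\|\le21\eta+84\delta\|g\|$. Hence $\|g\|\le\kappa$.

*Step 4: contradiction.* At most half of all triples contain an edge with $g>2\kappa$. The triangles of $\mathcal G$ with no such edge form a cylinder intersection of density at least $1/2-10\delta$. On this set $G_\theta\le H\le6\kappa$, contrary to Lemma 11(b). □

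### C.3 Nearby interpolators have vanishing accuracy

A *corner* is a triple of points $(a,b),(a+d,b),(a,b+d)$. Jaber et al. (2025, Theorem 1.1) prove that there is an absolute constant $c>0$ with the following property. If $\mathbb G$ is a finite abelian group and $Z\subseteq\mathbb G^2$ contains no corner with $d\ne0$, then

$$|Z|\le|\mathbb G|^2\exp\big(-c(\log|\mathbb G|)^{1/600}\big).$$

The averaging argument of Varnavides (1959) turns this into a count.

**Lemma 13.** *If $Z\subseteq\mathbb Z_p^2$ has density $\zeta>0$, then at least a fraction $\exp(-C\log^{600}(2/\zeta))$ of the triples $(a,b,d)$ give corners in $Z$, with $d=0$ allowed.*

*Proof.* Take $N=\lceil\exp(C\log^{600}(2/\zeta))\rceil$. Embedding $[N]$ in $\mathbb Z_{2N}$ shows that every subset of $[N]^2$ of density at least $\zeta/2$ contains a corner with nonzero side.

Pull $Z$ back along $(i,j)\mapsto(a+is,\,b+js)$, where $a,b,s$ are independent and uniform in $\mathbb Z_p$. The preimage has mean density $\zeta$, so it contains such a corner with probability at least $\zeta/2$.

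There are at most $2N^3$ corners in $[N]^2$. The image of a fixed one, of side $e\ne0$, has a uniform base point and an independent side $es$. This side takes each value with probability at most $N/p$. If $\pi$ is the fraction in the statement, a union bound gives $\zeta/2\le2N^4\pi$. □

**Proposition 14.** *Let $R=1+r/r_{\rm fit}$. W.h.p., every $\theta\in B(r)$ with $q_{\min}(\theta)\ge0$ has $\operatorname{acc}(\theta)\le CR^{2/3}\exp(-cL^{1/600})$.*

*Proof. Step 1: interpolation bounds the additive terms.* At a training pair the correct logit is largest. So the mean over $y$ of $|f_\theta-\bar f_\theta|$ is at most $2(f_\theta(a,b,a+b)-\bar f_\theta(a,b))$. By Corollary 10, its training average is at most $CR$.

For each $y$, (4) places the matrix $(f_\theta-\bar f_\theta-f_0+\bar f_0)(\cdot,\cdot,y)$ in $Cr\sqrt n\,\mathcal K_2$. Lemma 6 and $|f_0|\le C$ then give $\langle|f_\theta-\bar f_\theta|\rangle\le CR$.

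Center $\alpha$ and $\beta$ in $y$. Then subtract $E_b\beta$ from $\beta$ and add it to $\alpha$. Neither step changes a difference between two logits of the same pair. Now $\alpha+\beta=f_\theta-\bar f_\theta-(G_\theta-\bar G_\theta)$, so $\langle|\alpha+\beta|\rangle\le CR$ by Lemma 11(a). Since $\alpha=E_b(\alpha+\beta)$, we obtain

$$\langle|\alpha|\rangle+\langle|\beta|\rangle\le CR.\tag{6}$$

*Step 2: a large set on which they are nearly constant.* Let $\rho=\operatorname{acc}(\theta)$. We may assume that $\rho$ exceeds four times the exceptional fraction $p^{-c}$ in Lemma 11(a), since otherwise we are done. Both $(a,a+b)$ and $(b,a+b)$ are uniform. By (6) and Markov's inequality, at least a fraction $\rho/2$ of the pairs are classified correctly and satisfy

$$|G_\theta(a,b,a+b)|\le3\kappa,\qquad|\alpha(a,a+b)|+|\beta(b,a+b)|\le CR/\rho.$$

Sort these pairs by the values $\lfloor\alpha(a,a+b)/\kappa\rfloor$ and $\lfloor\beta(b,a+b)/\kappa\rfloor$. The largest class $Z$ has density $\zeta\ge c\rho^3/R^2$.

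*Step 3: that set has few corners.* As in Chandra et al. (1983), the corners of $Z$ form a cylinder intersection. With $y=a+b+d$, it is

$$\mathcal C=\{(a,b,y):(a,b)\in Z,\ (a,y-a)\in Z,\ (y-b,b)\in Z\}.$$

On $\mathcal C$, the choice of $Z$ gives $|\alpha(a,y)-\alpha(a,a+b)|\le\kappa$ and $|\beta(b,y)-\beta(b,a+b)|\le\kappa$. Because $(a,b)$ is classified correctly,

$$G_\theta(a,b,y)\le G_\theta(a,b,a+b)+2\kappa\le5\kappa .$$

By Lemma 11(b), the density of $\mathcal C$ is less than $p^{-\kappa}$. Lemma 13 then forces $\zeta\le2\exp(-cL^{1/600})$. Combining this with $\zeta\ge c\rho^3/R^2$ proves the claim. □

## D Proofs of the Main Results

*Proof of Theorem 2.* The lower bound is Lemma 5(b). The upper bound follows from Corollary 10 and $q_{\min}\le\frac p{p-1}\mu_S$. □

*Proof of Theorem 1.* Let $r_0=\min(r_{\rm fit},r_{\rm rule})$, which is $o(1)$. By Theorem 2, $\Gamma(Cr_0)\ge1$ and $\Gamma(cr_0)<1$. Thus (2) is feasible, all its solutions lie in $B(Cr_0)$, and for $\gamma=1$ none lies in $B(cr_0)$.

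If $m\le c\,m_*$ with $c$ small enough, Proposition 14 applies at $r=Cr_{\rm fit}$ with $R=O(1)$. This proves (a). Part (b) is Lemma 8. The error bound in (c) is Lemma 7 with $r=Cr_{\rm rule}$ and $\gamma=1$. □

*Proof of Theorem 3.* Part (a) is Propositions 12 and 14.

In (b) we have $r/r_{\rm fit}\ge(r/r_{\rm rule})^3$, and the right side exceeds a large constant. Theorem 2 gives $\Gamma(r)\le Cr/r_{\rm fit}$. Also $r\le r_{\rm force}\le L^{-1/4}$ and $m\le m_*=o(p^2)$. The networks $\theta^{\rm mix}$ and $\theta^{\rm mem}$ of Lemma 5 therefore have the required properties.

In (c), Theorem 2 gives $\Gamma(r)\ge c\sqrt n\,r^3$. Lemma 7 with $\gamma=c\lambda\sqrt n\,r^3$ bounds the error by $C\lambda^{-2}Lp/(mr^4)$. □

*Proof of Proposition 4.* Drop the common factor $1/(hL)$. Let $x,x'$ be encoded training inputs, with $z=Wx$ and $z'=Wx'$. The entry of $\mathsf K$ indexed by $(x,y)$ and $(x',y')$ is

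$$\mathbf 1[y=y']\sum_j(z_jz'_j)^2+4\,x^\top x'\sum_jw_j(y)w_j(y')z_jz_j' .$$

Over $B(r)$, each entry changes by $O(rh)$. An entry vanishes identically unless $y=y'$ or $x^\top x'\ne0$. By (F2), this leaves $O(m^2p)$ entries, so the change has Frobenius norm $O(rhm\sqrt p)$.

The two summands define positive semidefinite matrices, so $\|\mathsf K(\theta^0)\|_F$ is at least the Frobenius norm of the first. At initialization, $\mathbb E(z_jz'_j)^2\ge4/9$. By Hoeffding's inequality, w.h.p. all $m^2p$ entries of the first matrix with $y=y'$ are at least $ch$. Hence $\|\mathsf K(\theta^0)\|_F\ge chm\sqrt p$. □
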